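# Certified nonlinear dimension reduction of polynomial models from pointwise gradient spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a family $u(\cdot,y)$ of polynomials of degree $\ell$ in $d$ variables by a composition $f(g(x),y)$, where $g$ extracts few features. Pasco and Nouy showed that the mean tail $\varepsilon_m$ of the pointwise spectrum of the gradients is a lower bound on the gradient-based loss of any $m$ features, and left the converse open. We prove a converse for polynomial families. For independent inputs with uniformly conditioned moment matrices, $4\ell m$ polynomial features and a polynomial profile approximate $u$ and its gradient with mean squared error at most $C\varepsilon_m$, where $C$ is independent of $d$ and $u$. For Gaussian inputs, $2\ell m$ features suffice and $C$ is polynomial in $m$ for fixed $\ell$. The order $\ell m$ is optimal for $m\ge2$: among polynomial approximations of bounded degree, no such bound holds with fewer than $\ell(m-1)+1$ features. Finally, for independent standardized log-concave inputs and any dimension tree, we construct a compositional polynomial network of widths $\ell m_\alpha$ whose squared error is at most $(\ell d)^{O(\ell)}$ times the sum of the spectral tails at the nodes.

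## 1 Introduction

Polynomial expansions are among the most common surrogates for expensive numerical models. Their size grows like $d^\ell$ with the number $d$ of inputs and the degree $\ell$. It is therefore useful to know when such a model depends, up to a small error, on a few functions of its inputs.

We work in the *collective* setting of Pasco and Nouy [18]. Given independent random variables $X\in\mathbb R^d$ and $Y$, the goal is to approximate $u(X,Y)$ by
$$v(X,Y)=f(g(X),Y),$$
with a *feature map* $g$ having few components and a *profile* $f$. This setting includes vector-valued models. It is also the building block of grouped and hierarchical formats, where $X$ is one group of inputs and $Y$ collects the others. The relevant gradient information is the matrix
$$M(x)=\mathbb E_Y\big[\nabla_xu(x,Y)\nabla_xu(x,Y)^T\big].$$

For linear features and standard Gaussian inputs, the active subspace method [5, 22] gives $m$ features with mean squared error at most $\sum_{i>m}\lambda_i(\mathbb E M(X))$, the eigenvalues being in decreasing order. A spectrum thus tells in advance how many features are enough.

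For nonlinear features, one minimizes the loss
$$\mathcal J(g)=\mathbb E\,\big|\Pi^\perp_{\nabla g(X)}\nabla_xu(X,Y)\big|^2,$$
where $\Pi^\perp_{\nabla g}$ projects onto the orthogonal complement of the gradients of the features [1, 18]. This loss bounds the error only through Poincaré constants on the level sets of $g$, which may be infinite. Pasco and Nouy introduced the quantities
$$\tau_m(x)=\sum_{i>m}\lambda_i(M(x)),\qquad \varepsilon_m=\mathbb E\,\tau_m(X),\tag{1}$$
and showed that $\varepsilon_m\le\mathcal J(g)$ for any $m$ features. They proposed $\varepsilon_m$ as an indicator of reducibility, and pointed to two obstacles to a converse. The dominant eigenspaces of $M(x)$ need not be spanned by the gradients of a feature map, and level sets need not be connected. For hierarchical formats they found a further obstacle: the projections used for tensor networks [8, 16] can increase the number of features required.

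A converse is only informative if $f$ and $g$ are restricted, since a single measurable feature can encode all of $x$; see [3] for a discussion. We require both to be polynomial.

For polynomials, the condition $\varepsilon_m=0$ is Jacobi's criterion for the family to have transcendence degree at most $m$. Kumar and Saraf [11] and Pandey, Saxena and Sinhababu [17] showed that, after a generic translation, such a family is a truncated polynomial function of $m$ of its members. The homogeneous parts of these members then form $\ell m$ exact features.

The quantitative results that we know are of a different kind. Yomdin's theory [21] bounds the size of sets of near-critical values, with constants that depend on $d$ (exponentially in [12]). Algebraic dependence also governs the absolute continuity of polynomial random vectors [15]. In this direction, Kosov and Zhukova [10] recently obtained dimension-free small-ball estimates under a quantitative algebraic independence assumption. These results do not provide a nearby function of few features when $\varepsilon_m$ is small but positive.

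### 1.1 Contributions and outline

Our first contribution is a converse to the bound of Pasco and Nouy. For a polynomial family of degree $\ell$ and independent inputs satisfying a moment assumption, we construct a polynomial profile and $k\le4\ell m$ polynomial features such that
$$\varepsilon_k\ \le\ \mathcal J(g)\ \le\ \mathbb E|u-v|^2+\mathbb E|\nabla_x(u-v)|^2\ \le\ C\,\varepsilon_m .\tag{2}$$
The constant depends only on $m$, $\ell$ and the moment bounds. No spectral gap, integrability condition or Poincaré inequality on level sets is needed. For Gaussian inputs we obtain $k\le2\ell m$ and $C=(2\ell m)^{O(\ell)}$. In that case, the value of $\tau_m$ at a single random point already gives a bound with high probability.

Our second contribution shows that the factor $\ell$ is necessary. For $m\ge2$ and polynomial approximations of bounded degree, a bound linear in $\varepsilon_m$ requires at least $\ell(m-1)+1$ features. For homogeneous families with Gaussian inputs, the required number lies between $\ell(m-2)$ and $\ell m$.

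Our third contribution concerns structured feature maps. We deduce a dimension-free bound for groups of variables. For independent standardized log-concave inputs, we also construct nested polynomial features on an arbitrary dimension tree. The constant is then polynomial in $d$ for fixed $\ell$, whatever the depth.

The idea of truncating an implicit function at a generic point comes from [11, 17]; see also [4, 20]. We control the error by ratios of minors, as in cross approximation and volume sampling [7, 6], and we use the Gaussian rotation of Maurey and Pisier [19]. The main new step makes the truncation stable independently of the dimension and of the singular values. For general inputs, it expands $u$ along a random complex parabola on which the moments of the inputs are preserved up to a prescribed order.

Section 2 treats the collective setting, Section 3 groups of variables, and Section 4 trees. Section 5 lists open questions. Appendix A contains the polynomial inequalities that we use.

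## 2 Collective dimension reduction

In this section we prove (2) and determine the order of the number of features it requires. A *polynomial family of degree $\ell$* is a function $u(x,y)=\sum_{|\nu|\le\ell}u_\nu(y)x^\nu$ with $\mathbb E\,u_\nu(Y)^2<\infty$. We write $\|u\|_{H^1}^2=\mathbb E|u|^2+\mathbb E|\nabla_xu|^2$.

**Assumption 2.1.** The variables $X_1,\dots,X_d$ are independent and have moments of all orders. There is a sequence $\kappa=(\kappa_n)$ such that, for all $i$ and $n$, the eigenvalues of $(\mathbb EX_i^{j+k})_{0\le j,k\le n}$ lie in $[\kappa_n^{-1},\kappa_n]$.

This holds, with $\kappa$ independent of $d$, for independent copies of any variable with infinite support and finite moments. It holds with a universal $\kappa$ for log-concave marginals of mean zero and variance one, such as standardized uniform laws.

Throughout, $\ell,m\ge1$. The letter $c$ denotes universal constants and $C$ denotes constants depending only on $m,\ell,\kappa$. Both may change from line to line.

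**Theorem 2.2.** *Under Assumption 2.1, let $u$ be a polynomial family of degree $\ell$. There exist a polynomial map $g:\mathbb R^d\to\mathbb R^k$ of degree at most $C$, with $k\le4\ell m$, and a polynomial family $f$ of degree $2\ell$, such that $v(x,y)=f(g(x),y)$ satisfies*
$$\|u-v\|_{H^1}^2\le C\,\varepsilon_m .$$

**Theorem 2.3.** *Let $X$ be standard Gaussian, let $u$ be a polynomial family of degree $\ell$, and let $0<\delta\le1/2$. Set $J=\ell$ if $u(-x,y)=(-1)^\ell u(x,y)$, and $J=2\ell$ otherwise. For every $x'$ outside a set of Gaussian measure at most $\delta$, there exists $v=f(g(x),y)$ with at most $Jm$ features, where $f$, $g$ and $v$ are polynomial of degree at most $J$, such that*
$$\|u-v\|_{H^1}^2\le(\ell m/\delta)^{c\ell}\,\tau_m(x').$$
*In particular, there is such a $v$ with $\|u-v\|_{H^1}^2\le(2\ell m)^{c\ell}\varepsilon_m$.*

These theorems give the last inequality in (2). The middle one holds because $\Pi^\perp_{\nabla g}\nabla_xv=0$, and the first is the bound of [18].

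The coefficients $u_\nu$ span a finite-dimensional space of square-integrable functions of $Y$. Choosing an orthonormal basis, we identify $u$ with a polynomial map $U:\mathbb R^d\to\mathbb R^q$, which we extend to $\mathbb C^d$. Then $M=DU^TDU$, and $\tau_m$ is the squared Frobenius distance from $DU$ to the matrices of rank at most $m$.

We assume that the generic rank of $DU$ is at least $m$. Otherwise either $U$ is constant, or we replace $m$ by this rank, for which the tail still vanishes.

We denote by $B_\rho$ the open complex Euclidean ball of radius $\rho$. For a matrix $A$ with singular values $\sigma_i$, let $\wedge^jA$ be the matrix of its minors of order $j$. Its operator norm is $\|\wedge^jA\|=\sigma_1\cdots\sigma_j$, and $\|\wedge^jA\|_F^2$ is the $j$th elementary symmetric function of the $\sigma_i^2$.

Sections 2.1 and 2.2 give a deterministic construction. Sections 2.3 and 2.4 apply it to prove the two theorems, and Section 2.5 proves the lower bound.

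### 2.1 A local retraction onto a slice

We first move points to an $m$-dimensional subspace while almost preserving the value of a map. The assumptions involve only ratios of minors, so the result does not depend on the conditioning of the Jacobian.

**Lemma 2.4.** *Let $F:B_\rho\subset\mathbb C^n\to\mathbb C^q$ be holomorphic, with $\rho\le1$. Let $E\subset\mathbb C^n$ be a subspace of dimension $m$, let $A=DF(0)|_E$, and suppose that $\Delta=\|\wedge^mA\|>0$. Assume that*
$$\sup_{B_\rho}\|\wedge^mDF\|\le K\Delta,\qquad \sup_{B_\rho}\|\wedge^{m+1}DF\|\le b\Delta.\tag{3}$$
*Let $\Xi$ be the orthogonal projector onto the range of $A$, and let $\psi$ be the local inverse of $\Xi F|_E$ at $0$. Then the germ $\pi=\psi\circ\Xi F$ extends to a holomorphic map $B_r\to E\cap B_\rho$, where $r=\rho/(16K^2\sqrt m)$, and*
$$|F(\theta)-F(\pi(\theta))|\le2b|\theta|\qquad(\theta\in B_r).$$
*Moreover, $\pi(0)=0$ and $D\pi(0)=A^+DF(0)$, where $A^+$ is the pseudoinverse.*

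*Proof.* Choose an orthonormal basis $e_1,\dots,e_m$ of $E$, and identify the range of $A$ isometrically with $\mathbb C^m$. The function $h=\det(\Xi DF|_E)$ satisfies $|h(0)|=\Delta$ and $|h|\le K\Delta$, so $K\ge1$. By the Schwarz lemma, $|h|\ge\Delta/2$ on $B_{\rho/(4K)}$.

On this ball and for $\xi\in E^\perp$, let $w_\xi(\theta)$ be the unique vector of $\xi+E$ annihilated by $\Xi DF(\theta)$. By Cramer's rule and (3), each of its coordinates in $E$ has modulus at most $2K|\xi|$. Hence $|w_\xi|\le3K\sqrt m\,|\xi|$.

For a unit vector $\eta\in\mathbb C^q$, we have
$$\det\left[\begin{pmatrix}\Xi\\ \eta^*\end{pmatrix}DF\,(e_1,\dots,e_m,\xi)\right]=h\cdot\eta^*DF\,w_\xi ,$$
because replacing $\xi$ by $w_\xi$ leaves the determinant unchanged and makes the matrix block triangular. The left side has modulus at most $b\Delta|\xi|$. Therefore $|DF\,w_\xi|\le2b|\xi|$.

Given $\theta\in B_r$, let $-\xi$ be its component in $E^\perp$, and follow the vector field $w_\xi$ from $\theta$ for unit time. The trajectory has norm at most $4K\sqrt m\,|\theta|<\rho/(4K)$, so it is well defined. It ends in $E$. Along it, $\Xi F$ is constant and $F$ changes by at most $2b|\theta|$. The endpoint is holomorphic in $\theta$, and it equals $\psi(\Xi F(\theta))$ for small $\theta$. Differentiating this identity at $0$ gives the last assertion. ∎

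### 2.2 From the retraction to polynomial features

A polynomial can be recovered from its Taylor coefficients along a curve. We use this to turn the local retraction into a global approximation. Write $\theta=(t,a)\in\mathbb C\times\mathbb C^m$, and let $[t^j]\varphi$ be the $j$th Taylor coefficient of $\varphi$ at $0$.

**Definition 2.5.** A *chart of order $J$ and degree $p$* for $U$ is a family of holomorphic maps $Z_x:B_1\subset\mathbb C^{m+1}\to\mathbb C^d$, indexed by $x\in\mathbb R^d$, with the following properties.

1. $Z_x(0,a)$ does not depend on $x$.
2. $[t^j]Z_x(t,0)$ is a polynomial in $x$ of degree at most $jp$.
3. There is a linear combination $\mathcal L$ of $[t^0],\dots,[t^J]$, independent of $x$, such that $\mathcal L\big(U(Z_x(t,0))\big)=U(x)$ and $|\mathcal L\varphi|\le(2/r)^J\sup_{|t|<r}|\varphi(t)|$ for all $r\le1$ and all $\varphi$ holomorphic on $|t|<r$.

Given a chart, we take $F_x=U\circ Z_x$ and $E=\{t=0\}$ in Lemma 2.4. By property 1, the objects $\Delta$, $\Xi$ and $\psi$ do not depend on $x$.

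**Lemma 2.6.** *Suppose that $\Delta>0$. There are complex polynomial maps $g$ and $f$, where $g$ has $Jm$ components, $\deg f\le J$, and both $g$ and $V=f\circ g$ have degree at most $Jp$, with the following property. Whenever $F_x$ satisfies (3) with parameters $\rho,K,b$,*
$$|U(x)-V(x)|\le2b\,\big(32K^2\sqrt m/\rho\big)^J.\tag{4}$$
*If the chart and $\mathcal L$ are real, so are $f$ and $g$.*

*Proof.* Write
$$\psi(\Xi F_x(t,0))=\Big(0,\sum_{j\ge1}a_j(x)t^j\Big).$$
Property 2 is preserved under composition with holomorphic germs that do not depend on $x$. Thus $a_j$ is a polynomial of degree at most $jp$. With $G=F_x(0,\cdot)$, define
$$g=(a_1,\dots,a_J),\qquad f(z_1,\dots,z_J)=\mathcal L\Big(G\Big(\sum_{j=1}^Jz_jt^j\Big)\Big).$$
The map $f$ is a polynomial of weighted degree at most $J$, where $z_j$ has weight $j$. This gives the degree bounds.

Since $\mathcal L$ ignores terms of order above $J$,
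$$U(x)-V(x)=\mathcal L\big(F_x(t,0)-F_x(\pi(t,0))\big).$$
Lemma 2.4 and property 3 yield (4). ∎

It remains to find a chart for which (3) holds with $b$ of order $\sqrt{\varepsilon_m}$. Straight segments are unsuitable, because they leave the region where polynomials are controlled by their $L^2$ norm.

**Example 2.7.** Let $X,X'$ be independent standard Gaussian vectors and let $P(x)=(|x|^2-d)/\sqrt d$. Then $\mathbb EP(X)^2=2$, whereas $\mathbb EP\big((X+X')/2\big)=-\sqrt d/2$.

### 2.3 Independent inputs

We replace the segment by a random parabola along which the moments up to order $N=(m+1)\ell$ are constant. Its coefficients are complex, which removes the positivity constraints on moments.

**Lemma 2.8.** *Fix $i$, and let $X_i'$ be an independent copy of $X_i$. Let $\zeta_1,\dots,\zeta_N$ be further independent variables, uniform on the unit circle. There is a polynomial $\eta_i$ in $(X_i',X_i,\zeta,\bar\zeta)$, with degree and coefficients bounded by $C$, such that*
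$$\mathbb E\big((1-t)^2X_i'+t(1-t)\eta_i+t^2X_i\big)^k=\mathbb EX_i^k\qquad(t\in\mathbb C,\ k\le N).$$

*Proof.* We drop the index $i$. With $s=t/(1-t)$, the requirement is the polynomial identity
$$\mathbb E(X'+s\eta+s^2X)^k=(1+s)^{2k}\,\mathbb EX^k\qquad(k\le N).\tag{5}$$
It involves $\eta$ only through its conditional moments $\phi_j=\mathbb E[\eta^j\mid X',X]$, where $\phi_0=1$. We first choose these moments and then realize them.

The coefficients of $s^0$ and $s^{2k}$ in (5) agree automatically. For $1\le j\le k$, the coefficients of $s^j$ and $s^{2k-j}$ on the left are respectively
$$\binom kj\mathbb E[X'^{\,k-j}\phi_j]\qquad\text{and}\qquad\binom kj\mathbb E[X^{k-j}\phi_j],$$
plus terms involving only $\phi_0,\dots,\phi_{j-1}$. For $j=k$ they are the same coefficient.

Thus, once $\phi_0,\dots,\phi_{j-1}$ are fixed, these equations prescribe exactly the inner products of $\phi_j$ with
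$$1,\quad X',\dots,X'^{\,N-j},\quad X,\dots,X^{N-j}.$$
By Assumption 2.1 and independence, the Gram matrix of these functions has an inverse bounded by $C$. We choose $\phi_j$ in their span, successively for $j=1,\dots,N$.

To realize these moments, consider
$$\xi_j=\zeta_j+j^{-1}\chi_j\,\bar\zeta_j^{\,j-1},$$
where $\chi_j$ is a polynomial in $(X',X)$. The binomial formula gives $\mathbb E_\zeta\xi_j^k=0$ for $0<k<j$, and $\mathbb E_\zeta\xi_j^j=\chi_j$. Hence adding $\xi_j$ to a variable that does not involve $\zeta_j$ preserves its conditional moments of order below $j$, and adds $\chi_j$ to the one of order $j$. It suffices to define recursively
$$\chi_j=\phi_j-\mathbb E_\zeta(\xi_1+\dots+\xi_{j-1})^j,\qquad \eta=\xi_1+\dots+\xi_N .$$
All degrees and coefficients are bounded in terms of $N$ and $\kappa$. ∎

Apply the lemma independently to each coordinate. Let $\Omega$ be an independent $d\times m$ matrix of independent standard complex Gaussian variables, and set
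$$Z_i(t,a)=(1-t)^2X_i'+t(1-t)\eta_i+t^2X_i+(\Omega a)_i .$$
Let $\omega$ collect $X'$, $\Omega$ and all the variables $\zeta$. For fixed $\omega$, putting $X=x$ gives a chart of order $2\ell$ and degree at most $C$, with $\mathcal L=\sum_{j\le2\ell}[t^j]$. Indeed, $U(Z(t,0))$ has degree at most $2\ell$ in $t$ and equals $U(x)$ at $t=1$. The bound on $\mathcal L$ follows from Cauchy's inequalities.

The law of $(\Omega a)_i$ is rotation invariant, so adding it does not affect the expectation of a holomorphic polynomial. Hence, for all $\theta$ and all univariate polynomials $p$,
$$\mathbb E\,p(Z_i(\theta))=\mathbb E\,p(X_i)\quad(\deg p\le N),\qquad \mathbb E\big[p(Z_i(\theta))\nabla_\theta Z_i(\theta)\big]=0\quad(\deg p<N).\tag{6}$$
The second identity follows by differentiating the first. These identities give a dimension-free bound on the minors of the Jacobian of $F=U\circ Z$. Put
$$s_j(x)=\|\wedge^jDU(x)\|_F^2,\qquad \Gamma_j=\sup_{B_1}\|\wedge^jDF\|.$$

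**Lemma 2.9.** *For $1\le j\le m+1$, it holds that $\mathbb E\,\Gamma_j^2\le C\,\mathbb E s_j(X)$.*

*Proof.* The map $\wedge^jDF$ is a polynomial of degree at most $C$ in $m+1$ variables. Hence $\Gamma_j^2$ is at most $C$ times the mean of $\|\wedge^jDF\|_F^2$ over the unit torus. It is therefore enough to bound the expectation at a fixed point $\theta$ of the torus.

Let $P_{R,I}$ be the minor of $DU$ with rows $R$ and columns $I$. It has degree less than $N$. Write its ANOVA decomposition for the law of $X$ as $P_{R,I}=\sum_SP_{R,I,S}$. The terms are orthogonal polynomials of degree less than $N$, with $|S|<N$. Each depends only on the variables in $S$ and has mean zero in each of them.

By the Cauchy–Binet formula, the minor of $DF$ with rows $R$ and columns $Q$ is
$$\sum_{I,S}P_{R,I,S}(Z)\,\det(DZ)_{I,Q}.\tag{7}$$
The pairs $(Z_i,\nabla Z_i)$ are independent. The term of (7) indexed by $(I,S)$ depends only on the pairs with $i\in I\cup S$, and has mean zero in each of them. For $i\in S\setminus I$, this follows from the first identity in (6). For $i\in I$, it follows from the second, since the determinant is linear in $\nabla Z_i$.

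Terms with different unions $I\cup S$ are therefore orthogonal, and at most $4^{N+m+1}$ terms share a union. Each term involves a bounded number of variables, with bounded moments. By Assumption 2.1, its second absolute moment is at most $C\|P_{R,I,S}\|_{L^2}^2$. Hence (7) has second absolute moment at most $C\sum_I\|P_{R,I}\|_{L^2}^2$. Summing over $R$ and over the boundedly many sets $Q$ gives the result. ∎

*Proof of Theorem 2.2.* Every set of $m+1$ indices contains an index larger than $m$, so $s_{m+1}\le s_m\tau_m$. Lemma A.1, applied to $\wedge^{m+1}DU$, and the Cauchy–Schwarz inequality give
$$\mathbb Es_{m+1}\le C\big(\mathbb E\sqrt{s_{m+1}}\big)^2\le C\,\varepsilon_m\,\mathbb Es_m .\tag{8}$$
The quantity $\Delta=\|\wedge^m(DU(X')\Omega)\|$ depends only on $\omega$. By the Cauchy–Binet formula, $\mathbb E\Delta^2=m!\,\mathbb Es_m>0$. Lemma 2.9 and (8) now yield
$$\mathbb E\big[\Gamma_m^2+\Gamma_{m+1}^2/\varepsilon_m\big]<C\,\mathbb E\Delta^2 .$$
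If $\varepsilon_m=0$, then $\Gamma_{m+1}$ vanishes identically by (8), and we omit the second term. We can thus fix $\omega$ such that
$$\mathbb E_X\big[\Gamma_m^2+\Gamma_{m+1}^2/\varepsilon_m\big]<C\Delta^2 .\tag{9}$$
In particular $\Delta>0$. Let $V$ be given by Lemma 2.6.

The polynomial $U-V$ has degree at most $C$. By Lemma A.1, the event $|U(X)-V(X)|\ge\frac12\|U-V\|_{L^2}$ has probability at least some $p_0>0$ depending only on $m,\ell,\kappa$.

By (9) and Markov's inequality, condition (3) holds with probability at least $1-p_0/2$, with $\rho=1$, $K=C$ and $b=C\sqrt{\varepsilon_m}$. The two events intersect, so (4) gives $\|U-V\|_{L^2}^2\le C\varepsilon_m$. Lemma A.1 extends this bound to the gradient.

Finally, replace $V$ by its real part, which does not increase the error. It is a real polynomial of degree at most $2\ell$ in the real and imaginary parts of the $2\ell m$ complex features. ∎

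### 2.4 Gaussian inputs

For Gaussian inputs there is a real chart along which the whole law is preserved. This halves the number of features and gives an explicit constant.

*Proof of Theorem 2.3.* Let $W=(X',X,\Omega)$ be a real standard Gaussian matrix of size $d\times(m+2)$. With $\theta\cdot\theta=\sum_i\theta_i^2$, define
$$Z(\theta)=\frac{(1-\theta\cdot\theta)X'+2tX+2\Omega a}{1+\theta\cdot\theta},\qquad F=U\circ Z .$$

*Step 1: the chart.* For fixed $(X',\Omega)$ and $X=x$, this is a real chart of order $J$ and degree $1$. Only property 3 needs checking. The function $(1+t^2)^\ell F(t,0)$ is a polynomial of degree at most $2\ell$, equal to $2^\ell U(x)$ at $t=1$. So we may take
$$\mathcal L\varphi=2^{-\ell}\sum_{j\le2\ell}[t^j]\big((1+t^2)^\ell\varphi(t)\big).$$
If $U(-x)=(-1)^\ell U(x)$, put $t(s)=s/(1+\sqrt{1+s^2})$, so that $Z(t(s),0)=(X'+sx)/\sqrt{1+s^2}$. Splitting $U$ into homogeneous parts shows that $(1+s^2)^{\ell/2}F(t(s),0)$ is a polynomial in $s$ whose coefficient of $s^\ell$ is $U(x)$. We then take
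$$\mathcal L\varphi=[s^\ell]\big((1+s^2)^{\ell/2}\varphi(t(s))\big).$$
In both cases Cauchy's inequalities give the required bound. In the second we use $|t(s)|\le|s|$ for $|s|<1$.

*Step 2: the minors near the origin.* Recall that $N=(m+1)\ell$. We claim that, with probability at least $1-\delta$,
$$\sup_{B_\rho}\|\wedge^jDF\|\le c\,\|\wedge^jDF(0)\|\quad(j=m,m+1),\qquad \rho=\frac{\delta^2}{cN^4}.\tag{10}$$
The map $P_j(\theta)=(1+\theta\cdot\theta)^{(\ell+1)j}\wedge^jDF(\theta)$ is a polynomial of degree at most $3N$.

Write $H(W)=DU(X')(X,\Omega)$. For a unit vector $e\in\mathbb R^{m+1}$, let $R_e(\vartheta)$ be the plane rotation of $\mathbb R^{m+2}$ by the angle $\vartheta$ from $(1,0)$ toward $(0,e)$. Differentiating $Z$ gives
$$DF(ze)=\frac2{1+z^2}\,H\big(WR_e(\vartheta)\big),\qquad \exp(i\vartheta)=\frac{1+iz}{1-iz}.$$
The entries of $H(WR_e(\vartheta))$ are trigonometric polynomials of degree at most $\ell$. Hence
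$$P_j(ze)=2^j(1+z^2)^{\ell j}\exp(-iN\vartheta)\,p(\exp(i\vartheta))$$
for a matrix polynomial $p$ of degree at most $2N$. For $|z|\le r\le1/(4N)$, we have $|\exp(i\vartheta)-1|\le3r$ and $|(1+z^2)^{\ell j}\exp(-iN\vartheta)|\le c$.

Replace $W$ by $WR_e(\vartheta_0)$, with $\vartheta_0$ uniform and independent of $W$. This preserves its law and moves the base point of $p$ from $1$ to $\exp(i\vartheta_0)$. Since $\mathbb E|\exp(i\vartheta_0)-\zeta|^{-1/2}\le c$ for every $\zeta\in\mathbb C$, Lemma A.2 and Markov's inequality give
$$\mathbb P\Big(\sup_{|z|\le r}\|P_j(ze)\|>c\|P_j(0)\|\Big)\le cN\sqrt r .$$
Take $r=(\delta/(cN))^2$ and integrate over $e$. With probability at least $1-\delta$, for both values of $j$, the bound $\sup_{|z|\le r}\|P_j(ze)\|\le c\|P_j(0)\|$ holds for at least half of the directions $e$. Lemma A.3 gives (10), since $|1+\theta\cdot\theta|^{-(\ell+1)j}\le c$ on $B_\rho$.

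*Step 3: the minors at the origin.* Let $\sigma_1\ge\dots\ge\sigma_{m+1}$ be the singular values of $DF(0)=2H(W)$, and let $w$ be a unit right singular vector for $\sigma_{m+1}$. The number $\Delta^2$ is the first diagonal entry of the adjugate of $DF(0)^TDF(0)$. Therefore
$$\Delta\ge\sigma_1\cdots\sigma_m\,|w_1| .$$
By rotation invariance we may choose $w$ uniformly distributed on the sphere. Thus $|w_1|\ge\delta/(c\sqrt m)$ with probability at least $1-\delta$. Also $\Delta>0$ almost surely, by the assumption on the generic rank.

Let $\Pi$ project onto an $m$-dimensional dominant eigenspace of $M(X')$. Given $X'$, the matrices $\Pi(X,\Omega)$ and $(I-\Pi)(X,\Omega)$ are independent. Testing $H(W)$ on a unit vector in the kernel of the first gives
$$\mathbb E[\sigma_{m+1}^2\mid X']\le4\tau_m(X').$$
Together with (10), this shows that (3) holds with probability at least $1-3\delta$, for
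$$K=c\sqrt m/\delta,\qquad b=2K\sqrt{\tau_m(X')/\delta}.$$

*Step 4: conclusion.* For $x'$ outside a set of measure at most $6\delta$, this event has probability at least $1/2$ given $X'=x'$. We may then fix $\Omega$ so that $\Delta>0$ and the event has probability at least $1/2$ with respect to $X$. On it, (4) gives
$$|U(X)-V(X)|^2\le(N/\delta)^{c\ell}\,\tau_m(x').$$
Since $U-V$ has degree at most $2\ell$, Lemma A.1 gives a bound of the same form in $H^1$. Replacing $\delta$ by $\delta/6$ proves the first assertion. For the second, take $\delta=1/4$ and note that $\tau_m(X')\le2\varepsilon_m$ with probability at least $1/2$. ∎

### 2.5 The number of features

We now show that a factor of order $\ell$ cannot be avoided. The reason is that the numerical rank of $DU$ at one point can be about $\ell$ times its numerical rank at typical points.

**Theorem 2.10.** *Let $m\ge2$, let $d=\ell(m-1)+1$, and let $X$ be standard Gaussian in $\mathbb R^d$. There are polynomial families $u_L$ of degree $\ell$, with $\varepsilon_m(u_L)\to0$ as $L\to\infty$, having the following property. For every $n$ there is $\gamma>0$, independent of $L$, such that*
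$$\|u_L-v\|_{L^2}\ge\gamma$$
*whenever $v=f(g(x),y)$ has degree at most $n$, with $f$ and $g$ polynomial and fewer than $\ell(m-1)+1$ features.*

*For $m\ge3$, there are homogeneous families of degree $\ell$, in $\ell(m-2)+2$ Gaussian variables, with the same property for fewer than $\ell(m-2)$ features.*

*Proof.* Taking $Y$ uniform on a finite set, it is enough to construct vector-valued maps. Let $T(s)$ be the $\ell\times\ell$ lower triangular matrix with entries $s^{i-j}$ for $i\ge j$. For $s\in\mathbb R$ and $z^1,\dots,z^{m-1}\in\mathbb R^\ell$, set
$$U_L(s,z)=\big(s,\ T(Ls)z^1,\dots,T(Ls)z^{m-1}\big).$$
For $|s|\ge1$, the entries of $T(s)$ differ by at most $1/|s|$ from those of the rank-one matrix $(s^{i-j})_{i,j}$. For $|s|\le1$, they are bounded by $1$. The $s$-column of $DU_L$ contributes rank one, and the remaining columns consist of $m-1$ diagonal blocks $T(Ls)$. Thus
$$\tau_m(s,z)\le m\ell^2\min\{1,(Ls)^{-2}\},$$
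and $\varepsilon_m\to0$ by dominated convergence.

On the other hand, $DU_L(0)=I_d$. If $V$ has fewer than $d$ features, then $DV(0)$ is singular, so $\|D(U_L-V)(0)\|\ge1$. Evaluation of the derivative at $0$ is $L^2$-continuous on the finite-dimensional space of polynomial maps of degree at most $\max(n,\ell)$. This gives $\gamma$.

For the homogeneous case, add a variable $s_0$ and take
$$U_L=\big(s_0^{\ell-1}T(Ls/s_0)z^i\big)_{1\le i\le m-2}.$$
The same argument gives $\tau_m\le m\ell^2s_0^{2\ell-2}\min\{1,s_0^2/(Ls)^2\}$. At $(s_0,s,z)=(1,0,0)$, the Jacobian has $\ell(m-2)$ singular values equal to one, and we conclude as before. ∎

**Remark 2.11.** Since $\sqrt{\tau_m}$ is a distance to a fixed set of operators, $\sqrt{\varepsilon_m}$ is $1$-Lipschitz for the $H^1$ norm. Applying Theorem 2.2 to a polynomial approximation $\tilde u$ of degree $\ell$ of a general function $u$ therefore gives
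$$\|u-v\|_{H^1}^2\le C\big(\varepsilon_m(u)+\|u-\tilde u\|_{H^1}^2\big).$$

## 3 Multiple groups setting

In this section and the next, $u:\mathbb R^d\to\mathbb R$ is a polynomial of degree at most $\ell$. For $\alpha\subset\{1,\dots,d\}$, let $U_\alpha$, $\tau^\alpha_m$ and $\varepsilon_m^\alpha$ be the objects of Section 2 with $(X_\alpha,X_{\alpha^c})$ in place of $(X,Y)$.

For disjoint groups, the projection argument behind the higher order singular value decomposition, also used in [18], transfers the collective bound.

**Corollary 3.1.** *Under Assumption 2.1, let $\mathcal S$ be a partition of $\{1,\dots,d\}$ and let $1\le m_\alpha\le m$ for $\alpha\in\mathcal S$. There are polynomial maps $g^\alpha$ with at most $4\ell m_\alpha$ components and a polynomial $f$ such that*
$$\mathbb E\big|u(X)-f\big((g^\alpha(X_\alpha))_{\alpha\in\mathcal S}\big)\big|^2\le C\sum_{\alpha\in\mathcal S}\varepsilon^\alpha_{m_\alpha}.$$

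*Proof.* Take $g^\alpha$ from Theorem 2.2. Let $\mathcal P_\alpha$ be the orthogonal projector, acting on the variables $x_\alpha$, onto the polynomials of degree at most $2\ell$ in $g^\alpha$. These projectors commute, and $\prod_\alpha\mathcal P_\alpha u$ is a polynomial in the features. Moreover,
$$\Big\|u-\prod_\alpha\mathcal P_\alpha u\Big\|_{L^2}^2\le\sum_\alpha\|u-\mathcal P_\alpha u\|_{L^2}^2\le C\sum_\alpha\varepsilon^\alpha_{m_\alpha}.\qquad∎$$

## 4 Hierarchical formats

We now require the features to be nested. Projections are no longer suitable, as shown in [18, Section 5], so we compose the retractions of Lemma 2.4 instead. We choose them with orthogonal projectors as linear parts, which prevents exponential growth with the depth.

Let $d\ge2$ and let $\mathcal T$ be a dimension tree. Its root is $\{1,\dots,d\}$, its leaves are the singletons, and each node $\alpha$ that is not a leaf is partitioned by a set $\operatorname{ch}(\alpha)$ of at least two children. Let $\mathcal T^\circ$ be the set of nodes other than the root and the leaves, so that $|\mathcal T^\circ|<d$.

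A *network* on $\mathcal T$ is defined by
$$g^{\{i\}}=x_i,\qquad g^\alpha=f^\alpha\big((g^\beta)_{\beta\in\operatorname{ch}(\alpha)}\big),$$
and its output is the scalar function at the root. Its *width* at $\alpha$ is the number of components of $g^\alpha$.

**Theorem 4.1.** *Let $X$ have independent log-concave coordinates of mean zero and variance one. Let $u$ be a polynomial of degree at most $\ell$, and let $m_\alpha\ge1$ for $\alpha\in\mathcal T^\circ$. There is a network of widths at most $\ell m_\alpha$, in which all $f^\alpha$ and $g^\alpha$ are polynomials of degree at most $\ell$, whose output $v$ satisfies*
$$\|u-v\|_{L^2}^2\le(\ell d)^{c\ell}\sum_{\alpha\in\mathcal T^\circ}\varepsilon^\alpha_{m_\alpha}.$$

*Proof.* We use standard facts on univariate log-concave densities of mean zero and variance one [13, Section 5]. They are bounded by $1$, they are at least $1/c$ on $[-1/c,1/c]$, and their absolute moments of order $j$ are at most $(cj)^j$.

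By the lower bound and an expansion in Legendre polynomials on $[-1/c,1/c]$, the orthonormal polynomial of degree $j$ of each marginal is bounded by $(c(1+|z|))^j$ at $z\in\mathbb C$. Expanding in the product basis, we obtain, for every complex polynomial $h$ of degree at most $\ell$ in at most $d$ of the variables,
$$|h(z)|\le(\ell d)^{c\ell}\,\|h\|_{L^2}\qquad(|z|\le4\sqrt d).\tag{11}$$
As before, we reduce $m_\alpha$ if necessary so that it does not exceed the generic rank of $DU_\alpha$. If $U_\alpha$ is constant, we take $E_\alpha=\{0\}$ and $\pi_\alpha=0$ below.

*Step 1: a common base point.* Let $P$ be one of the at most $2d$ polynomials $\wedge^jDU_\alpha$ with $j\in\{m_\alpha,m_\alpha+1\}$, viewed on $\mathbb R^d$. Its degree is at most $\ell d$.

Fix a unit vector $e$, and let $\Theta$ be the supremum of the conditional density of $X$ on the line $X+\mathbb Re$. The mean of $\Theta$ is at most half the total variation of the derivative of the density of $X$ in the direction $e$. The marginal densities are unimodal and bounded by $1$, so $\mathbb E\Theta\le\sum_i|e_i|\le\sqrt d$.

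On the line, the conditional mean of $|s-\zeta|^{-1/2}$ is at most $1+4\Theta$ for every $\zeta\in\mathbb C$. Lemma A.2 therefore gives
$$\mathbb P\Big(\sup_{|z|\le r}\|P(X+ze)\|>3\|P(X)\|\Big)\le5\ell d\sqrt{rd}.$$
Integrate over $e$, take a union bound over $P$, and apply Lemma A.3. For $\rho=(\ell d)^{-c}$, we find that a point $x'$ drawn from the law of $X$ satisfies, with probability at least $3/4$,
$$\sup_{\theta\in B_\rho}\|P(x'+\theta)\|\le6\|P(x')\|\quad\text{for all these }P.\tag{12}$$
By Markov's inequality, we can fix such an $x'$ which also satisfies
$$|x'|^2\le8d,\qquad\sum_\alpha\tau^\alpha_{m_\alpha}(x'_\alpha)\le8\sum_\alpha\varepsilon^\alpha_{m_\alpha},$$
and at which each $DU_\alpha$ has its generic rank.

*Step 2: composing the retractions.* Let $E_\alpha$ be spanned by the first $m_\alpha$ right singular vectors of $DU_\alpha(x'_\alpha)$. By (12), Lemma 2.4 applies to $U_\alpha(x'_\alpha+\cdot)$ with $K=6$ and $b=6\,\tau^\alpha_{m_\alpha}(x'_\alpha)^{1/2}$. It gives maps $\pi_\alpha:B_r\to E_\alpha\cap B_1$, real on real points, with a common radius $r=(\ell d)^{-c}$. By the choice of $E_\alpha$, the derivative $D\pi_\alpha(0)$ is the orthogonal projector onto $E_\alpha$.

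Define $\Phi_\alpha(\theta)=(\pi_\alpha(\theta_\alpha),\theta_{\alpha^c})$. The map $\pi_\alpha-D\pi_\alpha(0)$ is bounded by $2$ on $B_r$ and vanishes to second order at $0$. By the Schwarz lemma,
$$|\Phi_\alpha(\theta)|\le|\theta|+2|\theta|^2/r^2\qquad(|\theta|<r).$$
Let $\Phi$ be the composition of all the $\Phi_\alpha$, applying children before parents, and let $r_1=r^2/(8d)$. Starting from $|\theta|\le r_1$, all iterates have norm at most $2r_1$, since each of the fewer than $d$ steps adds at most $8r_1^2/r^2=r_1/d$.

At the step indexed by $\alpha$, Lemma 2.4 bounds the change of $U_\alpha$ by $12\,\tau^\alpha_{m_\alpha}(x'_\alpha)^{1/2}$. This change is a polynomial in $x_{\alpha^c}$, measured in $L^2$. We evaluate it at the current values of these variables using (11), and sum over the nodes. This gives
$$\sup_{|\theta|\le r_1}|u(x'+\theta)-u(x'+\Phi(\theta))|\le\epsilon:=(\ell d)^{c\ell}\Big(\sum_\alpha\varepsilon^\alpha_{m_\alpha}\Big)^{1/2}.$$

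*Step 3: truncation.* Let $v(x)$ be the Taylor polynomial of degree $\ell$ of $u(x'+\Phi(\theta))$ at $0$, evaluated at $\theta=x-x'$. Since $u$ equals its own Taylor polynomial, Cauchy's inequalities give
$$|u(x)-v(x)|\le\epsilon\sum_{j=0}^\ell\big(|x-x'|/r_1\big)^j .$$
The error bound follows from $\mathbb E|X|^{2\ell}\le d^\ell(c\ell)^{2\ell}$.

It remains to write $v$ as a network. Define germs vanishing at $0$ by
$$h^{\{i\}}=\theta_i,\qquad h^\alpha=\pi_\alpha\big((h^\beta)_{\beta\in\operatorname{ch}(\alpha)}\big).$$
Then $\Phi$ is the tuple of the germs attached to the children of the root. For $\alpha\in\mathcal T^\circ$, let $g^\alpha$ consist of the homogeneous parts of degrees $1,\dots,\ell$ of $h^\alpha$, written in a real basis of $E_\alpha$ and evaluated at $\theta=x-x'$. It has at most $\ell m_\alpha$ components.

The homogeneous part of degree $j$ of a composition is a polynomial of degree at most $j$ in the homogeneous parts of degrees at most $j$ of the inner maps. This defines the maps $f^\alpha$, including at the root. ∎

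The theorem is also a near-optimality statement. If $\tilde v$ is the output of any network with $C^1$ node maps and widths $m_\alpha$, then $\varepsilon^\alpha_{m_\alpha}\le\mathbb E|\nabla(u-\tilde v)|^2$ for each $\alpha$, as in (2). Hence the polynomial network of widths $\ell m_\alpha$ satisfies
$$\|u-v\|_{L^2}^2\le(\ell d)^{c\ell}\,\inf_{\tilde v}\mathbb E|\nabla(u-\tilde v)|^2 .$$

## 5 Conclusion and perspectives

### 5.1 Conclusion

For polynomial families with independent inputs satisfying Assumption 2.1, the spectral tail $\varepsilon_m$ bounds the error achievable with $O(\ell m)$ polynomial features. The bound is linear and independent of the input dimension. For $m\ge2$, this order of the number of features is optimal among polynomial approximations of bounded degree. For independent standardized log-concave inputs, the same local construction yields compositional networks on arbitrary trees.

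### 5.2 Perspectives

Our constants are too large to serve as numerical error bars. We do not know whether, with a number of features linear in $m$, the constant in Theorem 2.3 can be made independent of $m$. The exact number of features for Gaussian inputs, between $\ell(m-1)+1$ and $2\ell m$, is also open. Theorem 2.10 does not apply to measurable profiles, for which fewer features might suffice. Finally, Lemma 2.9 relies on independence, and dependent log-concave inputs would require a different chart.

## A Inequalities for polynomials

The first lemma collects standard dimension-free estimates.

**Lemma A.1.** *Under Assumption 2.1, let $P:\mathbb R^d\to\mathbb C^q$ be a polynomial of degree at most $n$, with $n\ge1$. There is $C_n$, depending only on $n$ and $\kappa$, such that*
$$\|P\|_{L^2}\le C_n\|P\|_{L^1},\qquad \mathbb P\big(|P(X)|\ge\tfrac12\|P\|_{L^2}\big)\ge C_n^{-1},\qquad \mathbb E\|DP(X)\|_F^2\le C_n\|P\|_{L^2}^2 .$$
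*If $X$ is standard Gaussian, the last inequality holds with $C_n=n$, and $\mathbb P(|P(X)|\le b)\ge1/4$ implies $\|P\|_{L^2}\le(cn)^nb$.*

*Proof.* By Assumption 2.1, the $L^4$ and $L^2$ norms of univariate polynomials of degree at most $n$ are uniformly comparable. Tensorization of hypercontractivity [14, Section 3] then gives $\|P\|_{L^4}\le C_n\|P\|_{L^2}$ for real scalar $P$. Minkowski's inequality extends this to vector values. The first two estimates follow from the Hölder and Paley–Zygmund inequalities.

For the third, Assumption 2.1 gives $\|\partial_iP\|_{L^2}\le C_n\|P-\mathbb E_{X_i}P\|_{L^2}$. The ANOVA decomposition gives $\sum_i\|P-\mathbb E_{X_i}P\|_{L^2}^2\le n\|P\|_{L^2}^2$. In the Gaussian case, the Hermite expansion gives the constant $n$.

The last assertion follows by applying to $Q=|P|^2$ the Carbery–Wright inequality [2]. It states that $\mathbb P(|Q(X)|\le t)\le ck\,(t/\|Q\|_{L^2})^{1/k}$ for every nonzero real polynomial $Q$ of degree at most $k$. ∎

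The next lemma is a form of Cartan's estimate.

**Lemma A.2.** *Let $p$ be a nonzero polynomial of degree at most $N$ in one complex variable, with values in a finite-dimensional complex normed space. There is a positive measure $\nu$ on $\mathbb C$, of mass at most $N$, such that for all $r>0$ and all $s$ with $p(s)\ne0$,*
$$\log\frac{\sup_{|z-s|\le r}\|p(z)\|}{\|p(s)\|}\le\int\Big(\frac r{|s-\zeta|}\Big)^{1/2}d\nu(\zeta).$$

*Proof.* The function $\log\|p\|$ is subharmonic and at most $N\log^+|z|+O(1)$. Its Riesz measure $\nu$ therefore has mass at most $N$. The representation of subharmonic functions of order zero [9, Chapter 4] gives
$$\log\|p(z)\|-\log\|p(s)\|=\int\log\frac{|z-\zeta|}{|s-\zeta|}\,d\nu(\zeta).$$
We conclude with $|z-\zeta|\le|s-\zeta|+r$ and $\log(1+t)\le\sqrt t$. ∎

Where we apply this lemma, the desired bound is trivial if $p$ vanishes identically. The last lemma passes from real directions to a complex ball.

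**Lemma A.3.** *Let $P$ be a polynomial of degree at most $N$ on $\mathbb C^n$, with $N\ge1$ and values in a finite-dimensional complex normed space. Suppose that $\sup_{|z|\le r}\|P(ze)\|\le b$ for a set of real unit vectors $e$ of normalized measure at least $1/2$. Then $\|P\|\le2b$ on the ball of radius $r/(cN\sqrt n)$.*

*Proof.* By duality, we may assume that $P$ is scalar. Let $P_j$ be its homogeneous part of degree $j\ge1$. Cauchy's inequalities give $|P_j(e)|\le br^{-j}$ for the given directions. For a standard Gaussian vector $G$ in $\mathbb R^n$, it follows that $|P_j(G)|\le b(\sqrt{2n}/r)^j$ with probability at least $1/4$. By Lemma A.1,
$$\|P_j(G)\|_{L^2}\le b\,(cj\sqrt n/r)^j .$$
The component of $P_j$ in the $j$th Hermite chaos has norm $\sqrt{j!}$ times the Frobenius norm of the symmetric coefficient tensor of $P_j$. Hence $|P_j(\theta)|\le\|P_j(G)\|_{L^2}\,|\theta|^j$ for all $\theta\in\mathbb C^n$. On the stated ball this is at most $2^{-j}b$. Since $|P(0)|\le b$, summing over $j$ concludes the proof. ∎
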